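# Detection of Faint Fibers in Three Dimensions: A Computational–Statistical Gap for Stable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A long straight edge in a noisy planar image can be detected from a few strips of pixels, in time nearly linear in the number of pixels read. We prove that for fibers in three dimensions this fails for numerically stable algorithms. Consider a straight fiber of contrast $\mu$ crossing an $n\times n\times n$ volume of standard Gaussian noise, with $n^{-1/2}\log^2 n\le\mu\le1/\log n$. Up to logarithmic factors, detection takes $n^2/\mu^2$ voxels, but $n^2/\mu^4$ operations. The lower bound on operations applies to fixed feedforward networks of any depth that amplify errors by at most a polylogarithmic factor, either in the maximum norm (with arbitrary Lipschitz nonlinearities) or in the Euclidean norm (with smooth ones). It uses no hardness conjecture, and it holds even if all linear operations are free. For analytic curved edges in the plane, we show that networks stable in the maximum norm need superpolynomial size near the statistical threshold.

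**Key words.** edge detection, sublinear algorithms, X-ray transform, computational–statistical tradeoffs, Lipschitz networks

**AMS subject classifications.** 68U10, 68Q17, 62F03, 68T07

## 1. Introduction.

Faint thin structures are usually detected by averaging along many candidate curves. For large images this is expensive, and one would like to know which part of the expense is unavoidable.

Horev, Nadler, Arias-Castro, Galun, and Basri [10] studied this question for long straight edges in an $n\times n$ image. Their algorithm reads strips of width $L$, detects contrasts of order $\sqrt{\log n/L}$, and runs in time $O(nL\log L)$. Thus in the plane the number of pixels and the number of operations are essentially the same budget. They proposed the detection of fibers in three-dimensional volumes, and its theoretical analysis, as a topic for future work.

In three dimensions a new difficulty appears. A slab of thickness $L$ has $n^2L$ voxels, but it is crossed by about $n^2L^2$ distinguishable segments. Testing them all costs much more than reading the slab. This leads to two questions: (i) How many voxels are needed to detect a fiber of contrast $\mu$? and (ii) Can nonlinear processing, such as pooling, rank filtering, or a deep network, avoid the search over all segments?

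The first question is elementary and is answered in section 3: about $n^2/\mu^2$ voxels are necessary and sufficient. Our main result, Theorem 4.1, answers the second question negatively for stable computation. If a feedforward network amplifies errors by at most a factor $K$, in either of the two senses defined in section 2, then it needs at least of order

$$\frac{n^2}{K^7\mu^4\log^2 n}$$

nonlinear operations, whatever its depth. A scan of one slab attains this bound up to logarithmic factors. Hence, for $K=n^{o(1)}$, sublinear *computation* is possible only down to contrast about $n^{-1/4}$, whereas sublinear *sampling* is possible down to about $n^{-1/2}$.

In section 5 we apply the method to curved edges in the plane. Near the statistical threshold, polynomial edges of degree $k$ require $n^{k+1-o(1)}$ nonlinear operations from networks with $K=n^{o(1)}$ in the maximum norm. For analytic edges no polynomial number is enough.

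These lower bounds concern networks whose sequence of operations is fixed in advance. They do not cover data-dependent branching or unstable computations; see section 6.

**1.1. Related work.** Sublinear detection was extended to curved edges in [19]. Multiscale matched filters are analyzed in [3], [14]. Fast line sums go back to [5], [6], among others, and were carried to three dimensions in [12]. Section 3 uses these ideas together with the standard divergence bound for adaptive sampling, as in [2]. We know of no earlier lower bound on the work needed for fiber detection that exceeds the number of voxels needed.

Lower bounds on the cost of statistical detection are often conditional on a conjecture, as in [4]. Unconditional ones require a restricted model. Examples are linear circuits with bounded coefficients [13], monotone circuits [15], [16], and input-stable algorithms for random optimization [9]. Networks with controlled Lipschitz constants are studied for their robustness [1], [20], and robustness is known to force many parameters in interpolation problems [7]. For unrestricted networks, size lower bounds meet the barriers of circuit complexity [17].

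Like Razborov's approximation method [15], our proof replaces each gate by a simpler object and charges the error to that gate. The simpler objects are truncated cluster, or anchored, expansions [11]. A recent lower bound for constant-depth Boolean circuits [18] also views gates as functions of switches that turn parts of a planted signal on and off. Our main step is to bound the error at each gate by a Gaussian change of measure that involves only a few short pieces of the fiber. The Euclidean case is easier, and rests on a discrete form of Drury's $L^4$ estimate for the X-ray transform [8].

## 2. Problem setup.

Let $V=\{0,\dots,n-1\}^3$. We write a voxel as $z=(t,i)$, where $t$ is the slice and $i\in\{0,\dots,n-1\}^2$. For $a,b\in[0,n)^2$, the corresponding *fiber* is

$$\Gamma=\{(t,\lfloor a+(b-a)t/n\rfloor):0\le t<n\}.$$

The observed volume is either $I=\xi$ or $I=\mu 1_\Gamma+\xi$, where $\xi$ has independent $N(0,1)$ entries. The contrast $\mu$ is known and $\Gamma$ is not. An algorithm *detects* fibers if it answers correctly with probability at least $2/3$ on pure noise and for every $\Gamma$. Throughout, $n$ is large and $c,C$ denote positive constants. Until section 5 we assume

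$$n^{-1/2}\log^2 n\le\mu\le1/\log n. \tag{2.1}$$

In the lower bounds, $a$ and $b$ are uniform on $[0,n)^2$, independent of each other and of $\xi$.

**Lemma 2.1.** *For voxels $z,z'$ in slices $t\ne t'$,*

$$\Pr(z\in\Gamma)\le\frac4{n^2},\qquad \Pr(z,z'\in\Gamma)\le\frac1{n^2(t-t')^2}.$$

*Proof.* The two transverse coordinates are independent. In each, the position $(1-t/n)a+(t/n)b$ has density at most $2/n$. The linear map from $(a,b)$ to the positions at $t$ and $t'$ has determinant $\pm|t-t'|/n$, so their joint density is at most $1/(n|t-t'|)$. ∎

*The model of computation.* A *network* with $s$ *neurons* takes an input $x\in\mathbb R^V$, sets $y_z=x_z$ for $z\in V$, and computes

$$u_g=c_g+\sum_{h\prec g}w_{gh}y_h,\qquad y_g=\phi_g(u_g+f_g)+e_g. \tag{2.2}$$

Here $g=1,\dots,s$, and the sum runs over all voxels and all earlier neurons. The output is one more affine combination, $F=u_{s+1}$. The weights are arbitrary real numbers, and each neuron has its own function $\phi_g$. The vectors $e,f\in\mathbb R^s$ represent errors made during the computation. They vanish unless stated otherwise.

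Only the neurons are counted, so convolutions and Fourier or X-ray transforms are free. A maximum or minimum of two values costs one neuron, since

$$\max(a,b)=\tfrac{a+b}2+\left|\tfrac{a-b}2\right|. \tag{2.3}$$

For a network, detection means that $F\le0$ with probability at least $2/3$ on pure noise, and $F\ge1$ with probability at least $2/3$ for every fiber. This fixes the scale of the output.

**Definition 2.2.** Let $K\ge1$ and $p\in\{2,\infty\}$. A network is *$(K,p)$-stable* if each of $u_1,\dots,u_{s+1}$ is a $K$-Lipschitz function of $(x,e,f)$ in the $\ell_p$ norm, on the set $\|e\|_p,\|f\|_p\le1$, and if the following holds.

- For $p=\infty$, the input is $x=I/\mu$ and every $\phi_g$ is $1$-Lipschitz.
- For $p=2$, the input is $x=I$ and every $\phi_g$ is $C^2$ with $|\phi_g''|\le1$.

The case $p=\infty$ measures errors in units of the contrast. Consider any computation of depth $D$ whose steps are of three kinds: maxima or minima of two values, $1$-Lipschitz functions of one value, and affine combinations of any length with coefficients of total absolute value at most one. By induction on the depth, it is $(2D+1,\infty)$-stable. This includes averaging and derivative filters, rectifiers, max pooling, medians computed by sorting networks, and their compositions.

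The case $p=2$ measures errors in units of the noise. It admits all filters of unit energy, such as normalized coarse bins or Fourier coefficients.

## 3. A sublinear approach to fiber detection.

**3.1. How many voxels to read.** The first bound holds for all algorithms, including adaptive and randomized ones.

**Proposition 3.1.** *An algorithm that detects fibers and reads at most $q$ voxels has $q\ge n^2/(9\mu^2)$.*

*Proof.* Let $P_0$ and $P_\Gamma$ be the laws of the transcript, and let $Q$ be the set of voxels read. The total variation distance between $P_0$ and $P_\Gamma$ is at least $1/3$. By Pinsker's inequality and the chain rule,

$$\tfrac29\le KL(P_0\|P_\Gamma)=\tfrac{\mu^2}2\,\mathbb E_0|Q\cap\Gamma|.$$

By Lemma 2.1, the average of the right side over $\Gamma$ is at most $2\mu^2q/n^2$. ∎

**3.2. A slab algorithm.** The analogue of the strip algorithm of [10] nearly attains this bound.

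**Proposition 3.2.** *Under (2.1), fibers can be detected by a network that reads $O(n^2\mu^{-2}\log^3n)$ voxels and uses $O(n^2\mu^{-4}\log^6n)$ operations, linear ones included. It is $(K,p)$-stable with $K=O(\log^3n)$ for both $p=2$ and $p=\infty$, after the corresponding scaling of the input.*

*Proof.* Let $L=2^m$ be the smallest power of two with $L\ge44^2\mu^{-2}\log^3n$. By (2.1), $L\le n$. We read the first $L$ slices.

For $w\in\mathbb Z^2$ with $\|w\|_\infty\le2^l$, define a path $\pi_{l,w}$ of length $2^l$ recursively. Set $\pi_{0,w}(0)=0$. For $l\ge1$, let $w'=\lfloor w/2\rfloor$ and concatenate two copies of $\pi_{l-1,w'}$, the second shifted by $w'$. By induction, $\|\pi_{l,w}(t)-wt/2^l\|_\infty\le l$.

A *template* is a translate of some $\pi_{m,w}$, thickened in each slice to a square of side $W=2m+3$. Transverse coordinates are taken modulo $n$. There are $M=n^2(2L+1)^2$ templates. The first $L$ voxels of any fiber lie in the template that starts at $\lfloor a\rfloor$ and has $w$ nearest to $L(b-a)/n$. After the sums over squares are formed, the recursion gives all template sums in

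$$O\Big(\sum_{l\le m}(L/2^l)\,n^2\,4^l\Big)=O(n^2L^2)$$

additions.

Let $R_1,\dots,R_M$ be the template sums of $I$, divided by $W\sqrt L$. Each has variance one. On pure noise, $\max_jR_j\le4\sqrt{\log n}$ with probability tending to one. With a fiber, some $R_j$ has mean $\mu\sqrt L/W\ge11\sqrt{\log n}$. Since $\log M\le5\log n$, the output

$$F=\frac1{\log n}\log\sum_j\exp\big(\sqrt{\log n}\,R_j\big)-9$$

detects fibers.

Compute the logarithm of the sum by a balanced binary tree, using

$$\log(\exp a+\exp b)=\tfrac{a+b}2+\phi\big(\tfrac{a-b}2\big),\qquad \phi(u)=\log(2\cosh u).$$

Here $|\phi'|,|\phi''|\le1$. Each node of the tree is $1$-Lipschitz in the maximum norm of its two inputs, and its errors change it by at most $|e_g|+|f_g|$. The depth is $O(\log n)$. The coefficient vector of a leaf has $\ell_2$ norm $\sqrt{\log n}$ as a function of $I$. As a function of $I/\mu$, it has $\ell_1$ norm $\mu W\sqrt{L\log n}=O(\log^3n)$. Both stability claims follow. ∎

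## 4. Theoretical analysis.

We now show that this operation count cannot be substantially reduced.

**Theorem 4.1.** *Assume (2.1) and let $p\in\{2,\infty\}$. Every $(K,p)$-stable network with $s$ neurons that detects fibers satisfies*

$$s+1\ \ge\ \frac{c\,n^2}{K^7\mu^4\log^2n},$$

*where $c>0$ is an absolute constant.*

We run the network on $\xi$ and on $\xi+\mu1_\Gamma$, with the same noise. If it detects fibers, then

$$\Pr\big(\text{the second output exceeds the first by at least }1\big)\ge1/3. \tag{4.1}$$

The plan is to approximate the second run by a surrogate whose output is close to that of the first run. The surrogate violates (2.2) by a residual at each neuron. If there are few neurons, then typically all residuals are small, and stability contradicts (4.1).

**4.1. The Euclidean case.** Here the surrogate is the linearization around the noise.

**Lemma 4.2.** *For every $v\in\mathbb R^V$, $\ \mathbb E\langle v,1_\Gamma\rangle^4\le Cn^{-2}(\log n)^2\|v\|_2^4$.*

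*Proof.* Let $Z_t$ be the value of $v$ at the voxel of $\Gamma$ in slice $t$, and let $A_t$ be the $\ell_2$ norm of $v$ on that slice. By Lemma 2.1,

$$\|Z_tZ_{t'}\|_{L^2}\le\frac{2A_tA_{t'}}{n\max(1,|t-t'|)}.$$

Minkowski's inequality and $2A_tA_{t'}\le A_t^2+A_{t'}^2$ give $\|(\sum_tZ_t)^2\|_{L^2}\le Cn^{-1}\log n\sum_tA_t^2$. ∎

*Proof of Theorem 4.1 for $p=2$.* Put $\lambda_g=\langle\nabla u_g(\xi),\mu1_\Gamma\rangle$. Since $\|\nabla u_g(\xi)\|_2\le K$ and $\Gamma$ is independent of $\xi$, Lemma 4.2 gives

$$\mathbb E\lambda_g^4\le CK^4\mu^4n^{-2}\log^2n.$$

The values $\hat y_h=y_h(\xi)+\langle\nabla y_h(\xi),\mu1_\Gamma\rangle$ form a run on the input $\xi+\mu1_\Gamma$, with $f=0$ and

$$e_g=\phi_g(u_g)+\phi_g'(u_g)\lambda_g-\phi_g(u_g+\lambda_g),\qquad u_g=u_g(\xi).$$

Thus $|e_g|\le\lambda_g^2/2$. The output of this run is $F(\xi)+\lambda_{s+1}$. If $\|e\|_2\le1/(4K)$, this is within $1/4$ of $F(\xi+\mu1_\Gamma)$. By (4.1) and Markov's inequality,

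$$\tfrac13\le\Pr\big(\|e\|_2>\tfrac1{4K}\big)+\Pr\big(|\lambda_{s+1}|\ge\tfrac34\big)\le C(s+1)K^6\mu^4n^{-2}\log^2n.\qquad∎$$

**4.2. Three lemmas for the maximum norm.** For $p=\infty$ linearization is not enough, because a neuron may respond strongly and nonlinearly to a single voxel. The proof must also use the noise. Without noise, the maximum over one slice detects every fiber with fewer than $n^2$ neurons.

The lemmas of this subsection hold for any finite set $V$ and any random subset $\Gamma$ independent of $\xi$.

Fix a $(K,\infty)$-stable network and let $\tau=1/(10K)$. Fix a smooth probability density $\rho$ supported in $[-1,1]$. Replace each $\phi_g$ by

$$\tilde\phi_g(u)=\int\phi_g(u+\tau v)\rho(v)\,dv.$$

Then $|\tilde\phi_g-\phi_g|\le\tau$ and $|\tilde\phi_g^{(m)}|\le C_mK^{m-1}$ for $m\ge1$. Write $\tilde u_g(x,e)$ for the values in this *smoothed network*, with $f=0$. Write $D_z=\partial/\partial x_z$.

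**Lemma 4.3.** *For every $x$ and $g$, the following hold.*

(a) $|\tilde u_g(x,0)-u_g(x)|\le1/10$.

(b) *If $\|e\|_\infty\le\tau$, the gradient of $\tilde u_g$ with respect to $(x,e)$ has $\ell_1$ norm at most $K$.*

(c) *For $m\ge1$, $\ \sum_{z_1,\dots,z_m}|D_{z_1}\cdots D_{z_m}\tilde u_g(x,0)|\le C_mK^{3m-2}$.*

*Proof.* (a) The smoothed run is a run of the original network with errors of size at most $\tau$.

(b) By the chain rule, the gradient is a sum over directed paths. It is therefore a polynomial in the slopes $\tilde\phi_h'(\tilde u_h)$, of degree at most one in each.

Draw $f_h=\tau v_h$, with the $v_h$ independent and of density $\rho$. Almost surely each $\phi_h$ is differentiable at $\tilde u_h+f_h$, and the expected derivative is $\tilde\phi_h'(\tilde u_h)$. Run the original network with the errors $f$ and

$$e_h'=e_h+\tilde\phi_h(\tilde u_h)-\phi_h(\tilde u_h+f_h).$$

This run has the same values as the smoothed one, and $\|e'\|_\infty\le3\tau<1$. Its gradient is the same polynomial, evaluated at the slopes $\phi_h'(\tilde u_h+f_h)$. By stability, that gradient has $\ell_1$ norm at most $K$. Taking expectations proves (b).

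(c) The case $m=1$ follows from (b). For $m\ge2$, differentiate (2.2) $m$ times. The $m$th derivatives satisfy the linearized recursion, with lower-order terms in the role of the errors. Hence

$$D_{z_1}\cdots D_{z_m}\tilde u_g=\sum_{h<g}\frac{\partial\tilde u_g}{\partial e_h}\sum_{\mathcal P}\tilde\phi_h^{(|\mathcal P|)}(\tilde u_h)\prod_{A\in\mathcal P}\Big(\prod_{j\in A}D_{z_j}\Big)\tilde u_h,$$

where $\mathcal P$ ranges over partitions of $\{1,\dots,m\}$ into at least two blocks. Sum the absolute values over $z_1,\dots,z_m$. By (b) and induction, a partition with $b\ge2$ blocks contributes at most $C_mK\cdot K^{b-1}\cdot K^{3m-2b}\le C_mK^{3m-2}$. ∎

Next, partition $V$ into sets $S_1,\dots,S_T$. We switch the pieces of the fiber on separately, by defining for $\alpha\in[0,1]^T$

$$x(\alpha)=\xi/\mu+\sum_j\alpha_j1_{\Gamma\cap S_j},\qquad U_g(\alpha)=\tilde u_g(x(\alpha),0).$$

Thus $x(0)$ is pure noise and $x(\mathbf 1)$ contains the whole fiber. We write $\partial_j=\partial/\partial\alpha_j$.

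**Lemma 4.4.** *Let $J$ be a finite linear combination of point evaluations on $[0,1]^T$, such that $J\psi=\psi(\mathbf1)$ for every affine $\psi$. Define the residuals*

$$r_g=J(\tilde\phi_g\circ U_g)-\tilde\phi_g(JU_g).$$

*If (4.1) holds, then*

$$\tfrac13\le10K\sum_{g\le s}\mathbb E|r_g|+2\,\mathbb E|JU_{s+1}-U_{s+1}(0)|. \tag{4.2}$$

*Proof.* Apply $J$ to the value of each voxel and neuron of the smoothed network, viewed as a function of $\alpha$. The voxels give $x(\mathbf1)$, and $J$ preserves the affine relations in (2.2). The resulting numbers therefore form a run on $x(\mathbf 1)$ with errors $e=r$ and output $JU_{s+1}$.

If $\|r\|_\infty\le\tau$, Lemma 4.3(b) gives $|JU_{s+1}-U_{s+1}(\mathbf1)|\le1/10$. On the event in (4.1), Lemma 4.3(a) gives $U_{s+1}(\mathbf1)-U_{s+1}(0)\ge8/10$. So on that event, either $\|r\|_\infty>\tau$ or $|JU_{s+1}-U_{s+1}(0)|\ge7/10$. Markov's inequality completes the proof. ∎

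The last lemma says that when only a little of the fiber is switched on, the input is almost independent of $\Gamma$.

**Lemma 4.5.** *Fix $\alpha$, and suppose that $\mu^2\|x(\alpha)-x(0)\|_2^2\le\eta^2\le1$ for every $\Gamma$. If $\Phi(x,\Gamma)$ is measurable with values in $[0,B]$, then*

$$\mathbb E\,\Phi(x(\alpha),\Gamma)\le3\,\mathbb E\,\Phi(x(0),\Gamma)+2B\exp(-1/(2\eta^2)).$$

*Proof.* Condition on $\Gamma$ and let $\theta=\mu(x(\alpha)-x(0))$. Under the law of $\xi+\theta$, its log-likelihood ratio against the law of $\xi$ is $N(\|\theta\|_2^2/2,\|\theta\|_2^2)$. This exceeds $1$ with probability at most $2\exp(-1/(2\eta^2))$. On the complementary event the likelihood ratio is less than $3$. ∎

**4.3. Proof of Theorem 4.1 for $p=\infty$.** We may assume $K\le n$, since otherwise the claim is trivial by (2.1). Let $S_1,\dots,S_T$ be consecutive slabs of

$$L=\lfloor1/(64\mu^2\log n)\rfloor$$

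slices, the last one possibly thinner. By (2.1), $1\le L\le n$. By Lemma 2.1, two voxels in slabs $j,l$ with $|j-l|\ge2$ both lie on $\Gamma$ with probability at most

$$\kappa=(nL)^{-2}\ge n^{-4}.$$

If $\alpha$ has at most four nonzero coordinates, Lemma 4.5 applies with $\eta^2=1/(16\log n)$. Its last term is then $2Bn^{-8}$.

**Step 1: The surrogate.** Let $\mathbf b_j$ be the $j$th unit vector, with $\mathbf b_{T+1}=0$. Define

$$\Delta_j\psi=\psi(\mathbf b_j+\mathbf b_{j+1})-\psi(\mathbf b_{j+1}),\qquad \Delta_l'\psi=\psi(\mathbf b_{l-1}+\mathbf b_l)-\psi(\mathbf b_{l-1}),$$

$$J\psi=\psi(0)+\sum_{j=1}^T\Delta_j\psi.$$

This $J$ satisfies the hypothesis of Lemma 4.4. It keeps the interactions between adjacent slabs and discards all others.

Fix a neuron and drop its index. Put $X_j=U(0)+\sum_{l>j}\Delta_lU$, so that $X_0=JU$ and $X_T=U(0)$. Expanding both sides shows that

$$X_j=U(\mathbf b_{j+1})+\sum_{l=j+2}^T\Delta_l'U. \tag{4.3}$$

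Telescoping $\tilde\phi(X_0)-\tilde\phi(X_T)$ gives

$$r=\sum_j\Big\{\big[\tilde\phi(U(\mathbf b_{j+1})+\Delta_jU)-\tilde\phi(U(\mathbf b_{j+1}))\big]-\big[\tilde\phi(X_j+\Delta_jU)-\tilde\phi(X_j)\big]\Big\}.$$

By (4.3) and $|\tilde\phi''|\le CK$,

$$|r|\le CK\sum_{l\ge j+2}|\Delta_jU|\,|\Delta_l'U|. \tag{4.4}$$

So a neuron has a residual only if it responds to two well-separated pieces of the fiber.

**Step 2: Two separated pieces.** Evaluating all derivatives at the pure noise input $x(0)$, set

$$G_{jl}=\mathbb E\sum_{z\in S_j,\,z'\in S_l}|D_z\tilde u|\,|D_{z'}\tilde u|,\qquad H_{jl}=\mathbb E\sum_{z\in S_j,\,z'\in S_l}|D_zD_{z'}\tilde u|.$$

By Lemma 4.3, $\sum_{j,l}G_{jl}\le K^2$ and $\sum_{j,l}H_{jl}\le CK^4$.

Let $|j-l|\ge2$, and let $\alpha$ be a fixed point with at most four nonzero coordinates. Then

$$|\partial_jU(\alpha)\,\partial_lU(\alpha)|\le\Phi(x(\alpha),\Gamma),\qquad \Phi=\sum_{z\in\Gamma\cap S_j,\ z'\in\Gamma\cap S_l}|D_z\tilde u|\,|D_{z'}\tilde u|\le K^2.$$

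Since $x(0)$ is independent of $\Gamma$, we have $\mathbb E\,\Phi(x(0),\Gamma)\le\kappa G_{jl}$. The same reasoning applies to the mixed second derivative. Lemma 4.5 therefore gives

$$\mathbb E|\partial_jU(\alpha)\,\partial_lU(\alpha)|\le3\kappa G_{jl}+2K^2n^{-8},\qquad \mathbb E|\partial_j\partial_lU(\alpha)|\le3\kappa H_{jl}+CK^4n^{-8}. \tag{4.5}$$

**Step 3: Moving to a common point.** The two factors in (4.4) involve derivatives at different points, so (4.5) does not yet apply. For $l\ge j+2$ and $\lambda,\lambda'\in[0,1]$, let

$$P=\lambda\mathbf b_j+\mathbf b_{j+1},\qquad Q=\mathbf b_{l-1}+\lambda'\mathbf b_l.$$

Then $\Delta_jU=\int_0^1\partial_jU(P)\,d\lambda$ and $\Delta_l'U=\int_0^1\partial_lU(Q)\,d\lambda'$. Let $R$ be the coordinatewise maximum of $P$ and $Q$. Since all first derivatives are bounded by $K$,

$$|\partial_jU(P)\,\partial_lU(Q)|\le|\partial_jU(R)\,\partial_lU(R)|+K|\partial_jU(R)-\partial_jU(P)|+K|\partial_lU(R)-\partial_lU(Q)|.$$

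The vector $R-P$ is supported on indices $i\in\{l-1,l\}$ with $i\ge j+2$. Indeed, if $l-1=j+1$, then $P$ and $Q$ agree in that coordinate. Likewise, $R-Q$ is supported on indices $i\in\{j,j+1\}$ with $i\le l-2$.

Write the last two differences as integrals along the segments from $P$ and from $Q$ to $R$. The integrands are mixed derivatives in nonadjacent slabs, at points with at most four nonzero coordinates. Hence (4.5) applies to every term. In the sum over $(j,l)$, each $G$ occurs at most once and each $H$ at most four times. Since $T^2n^{-8}\le\kappa$,

$$\sum_{l\ge j+2}\mathbb E\,|\Delta_jU|\,|\Delta_l'U|\le C\kappa K^5.$$

By (4.4), $\mathbb E|r_g|\le C\kappa K^6$ for every neuron $g$.

**Step 4: The output.** Apply Lemma 4.5 with $\Phi=\sum_{z\in\Gamma\cap S_j}|D_z\tilde u_{s+1}|\le K$, and use $\Pr(z\in\Gamma)\le4/n^2$. Summing over $j$ gives

$$\mathbb E|JU_{s+1}-U_{s+1}(0)|\le\sum_j\mathbb E|\Delta_jU_{s+1}|\le\frac{12K}{n^2}+2KTn^{-8}\le\frac Cn.$$

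Now (4.2) reads $1/3\le Cs\kappa K^7+C/n$. Thus $s\ge cn^2L^2/K^7$, which is the claim. ∎

**4.4. The tradeoff.** Combining Propositions 3.1 and 3.2 with Theorem 4.1 determines both budgets.

**Corollary 4.6.** *Let $\mu=n^{-\gamma}$, where $0<\gamma<1/2$. The least number of voxels with which any algorithm detects fibers is $n^{2+2\gamma+o(1)}$. For either value of $p$, the least number of operations with which a $(K,p)$-stable network with $K=n^{o(1)}$ detects fibers is $n^{2+4\gamma+o(1)}$.*

In particular, for $1/4<\gamma<1/2$ a vanishing fraction of the voxels is enough, yet every such network performs polynomially more operations than there are voxels in the whole volume.

*Remark* 1. Hard thresholds are covered when the decision tolerates a small background offset. Consider a circuit of depth $D$, with $s$ two-input AND and OR gates, whose inputs are tests of the form $I_z>c$. Suppose it accepts every fiber, and rejects noise shifted by the constant $\mu/2$, each with probability at least $2/3$. Replace the tests by $(I_z-c)/\mu$ and the gates by minima and maxima, and call the result $F_0$. Then $2F_0+1$ detects fibers and is $(4D+2,\infty)$-stable. So Theorem 4.1 applies with $K=4D+2$.

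*Remark* 2. The proof bounds the probability in (4.1) separately for each network. The theorem therefore also holds when the network is drawn at random from those with given $s$ and $K$.

## 5. Curved edges in the plane.

The same gap arises in two dimensions once edges are allowed to bend. For $c_0\in[1/4,1/2]$ and $c_i\in[0,4^{-i}]$, $i\ge1$, consider the thin edge

$$\Gamma=\Big\{\Big(t,\Big\lfloor n\sum_{i\ge0}c_i(t/n)^i\Big\rfloor\Big):0\le t<n\Big\}$$

in an $n\times n$ image. Let $\mathcal A$ be this family of analytic edges, and let $\mathcal A_k$ be the subfamily with $c_i=0$ for $i>k$. Noise, networks, and detection are defined as before.

Exhaustive search gives upper bounds. For $\mathcal A_k$, round the coefficients to multiples of $1/((k+1)n)$. This yields $O_k(n^{k+1})$ templates of bounded width, one of which contains any given edge. Taking the largest template average by (2.3) detects $\mathcal A_k$ when $\mu\ge C_k\sqrt{\log n/n}$. After an affine rescaling of the output, this network is $(K,\infty)$-stable with $K=O_k(\log n)$.

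For $\mathcal A$, first truncate the series at degree $\lceil\log n\rceil$. The same construction then has $\exp(O(\log^2n))$ neurons and $K=O(\log^2n)$, and it works when $\mu\ge Cn^{-1/2}\log n$. No test can detect contrasts $o(n^{-1/2})$, even for a known edge.

**Theorem 5.1.** *For every $k\ge1$ and $\delta>0$ there is $\varepsilon>0$ such that the following holds for large $n$. If $0<\mu\le n^{-1/2+\varepsilon}$ and $K\le n^\varepsilon$, then every $(K,\infty)$-stable network that detects $\mathcal A_k$ has at least $n^{k+1-\delta}$ neurons.*

*Proof.* Write $X\lesssim Y$ for $X\le Cn^{C\varepsilon}Y$, where $C$ depends only on $k$. Draw $c_0,\dots,c_k$ independently and uniformly from their intervals. Let $S_1,\dots,S_T$ be consecutive strips of $\lceil n^{1-3\varepsilon}\rceil$ columns, so that $T\lesssim1$.

A given pixel lies on $\Gamma$ with probability at most $4/n$. For $k+1$ pixels in pairwise nonadjacent strips, the Vandermonde determinant of their normalized abscissas is at least $n^{-3\varepsilon k(k+1)/2}$. So they all lie on $\Gamma$ with probability $\lesssim n^{-k-1}$.

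*Derivative bounds.* Put $m=2k$. Any $m+1$ strips include $k+1$ pairwise nonadjacent ones. For a set $A$ of strips, write $\partial_A=\prod_{j\in A}\partial_j$. Let $U$ be any of the $U_g$. Lemma 4.3(c) gives $|\partial_AU|\lesssim1$ for nonempty $A$ of size $O_k(1)$.

Let $\alpha$ be fixed, with $O_k(1)$ nonzero coordinates. Then Lemma 4.5 applies with $\eta^2=O_k(n^{-\varepsilon})$, so its last term is negligible. As in Step 2 of section 4.3, we get $\mathbb E|\partial_AU(\alpha)|\lesssim1/n$. We also get

$$\mathbb E\prod_i|\partial_{A_i}U(\alpha)|\lesssim n^{-k-1} \tag{5.1}$$

whenever the $A_i$ are disjoint and nonempty, with total size between $m+1$ and $O_k(1)$. Indeed, the product is at most a sum over tuples of pixels of $\Gamma$, one in each strip of $\bigcup_iA_i$. By Lemma 4.3(c), the coefficients of all possible tuples have total $\lesssim1$.

*The surrogate.* Let $\alpha_E$ agree with $\alpha$ on $E$ and vanish elsewhere. For a smooth function $\psi$ on $[0,1]^T$, define

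$$\psi_B(\alpha)=\sum_{E\subseteq B}(-1)^{|B\setminus E|}\psi(\alpha_E)=\int_{\prod_{j\in B}[0,\alpha_j]}\partial_B\psi(v)\,dv,$$

where $v$ is supported on $B$, and $\psi_\emptyset=\psi(0)$. Then $\psi=\sum_B\psi_B$. Put

$$\Pi\psi=\sum_{|B|\le m}\psi_B,\qquad J\psi=(\Pi\psi)(\mathbf1).$$

This $J$ satisfies the hypothesis of Lemma 4.4. By the derivative bounds,

$$\mathbb E|JU_{s+1}-U_{s+1}(0)|\lesssim1/n. \tag{5.2}$$

*The residuals.* Fix a neuron, drop its index, and let $\Psi=\tilde\phi\circ\Pi U$. The functions $U$ and $\Pi U$ agree at points with at most $m$ nonzero coordinates, and $J$ uses only such points. Hence $r=J\Psi-\Psi(\mathbf1)$. Grouping the sets $B$ with $|B|>m$ by their first $m+1$ elements gives

$$r=-\sum_{|A|=m+1}\int_{[0,1]^A}\partial_A\Psi\big(v+\mathbf1_{\{j>\max A\}}\big)\,dv.$$

By the chain rule,

$$|\partial_A\Psi|\lesssim\sum_{\mathcal P}|N_{\mathcal P}|,\qquad N_{\mathcal P}=\prod_{A'\in\mathcal P}\partial_{A'}\Pi U,$$

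where $\mathcal P$ ranges over the partitions of $A$. We claim that $\mathbb E|N_{\mathcal P}(\alpha)|\lesssim n^{-k-1}$ for every fixed $\alpha\in[0,1]^T$.

The function $N_{\mathcal P}$ is a sum of functions of at most $m(m+1)$ coordinates each. So $(N_{\mathcal P})_B=0$ for $|B|>m(m+1)$, and

$$|N_{\mathcal P}(\alpha)|\le\sum_{|B|\le m(m+1)}\ \sum_{E\subseteq B}|N_{\mathcal P}(\alpha_E)|.$$

The number of terms is $\lesssim1$. It thus suffices to prove the claim when $\alpha$ is supported on a set $E$ with $|E|\le m(m+1)$. At such a point,

$$\partial_{A'}\Pi U(\alpha)=\partial_{A'}U(\alpha)-\sum_{|B|>m,\ A'\subseteq B\subseteq A'\cup E}\partial_{A'}U_B(\alpha).$$

Each term of the last sum is an integral of $\partial_BU$, with total mass at most one, over points supported on $E$. It is therefore always $\lesssim1$ in absolute value. By (5.1), its expected absolute value is $\lesssim n^{-k-1}$.

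Now expand the product $N_{\mathcal P}(\alpha)$. The term $\prod_{A'}\partial_{A'}U(\alpha)$ is bounded by (5.1). Every other term contains one of the factors just estimated, and its remaining factors are $\lesssim1$. This proves the claim, and so $\mathbb E|r|\lesssim n^{-k-1}$.

Finally, (4.2) and (5.2) give $1\lesssim sn^{-k-1}+n^{-1}$. The theorem follows for sufficiently small $\varepsilon$. ∎

Since $\mathcal A$ contains every $\mathcal A_k$, we obtain a superpolynomial gap.

**Corollary 5.2.** *Analytic edges of contrast $Cn^{-1/2}\log n$ are detectable. However, at any contrast $n^{-1/2+o(1)}$, a $(K,\infty)$-stable network with $K=n^{o(1)}$ that detects them has $n^{\omega(1)}$ neurons.*

## 6. Discussion.

For straight edges in the plane, the algorithm of [10] spends about as much time as it takes to read its pixels. For stable networks, this is special to two dimensions. In a volume, a budget of $B$ voxels reaches contrast about $(n^2/B)^{1/2}$, while a budget of $B$ stable operations reaches only about $(n^2/B)^{1/4}$. Neither depth nor free linear transforms change the second exponent. The reason is geometric: a neuron helps only by combining two distant pieces of the fiber, and two such pieces nearly determine its direction.

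Two restrictions remain. First, the bounds weaken polynomially with $K$, and we have not optimized the exponent. Some restriction of this kind is to be expected, because unrestricted networks simulate Boolean circuits, for which no superlinear size lower bound is known for an explicit problem. Second, an algorithm that prunes candidates according to the data is charged here for its entire unrolled network. It would be interesting to bound only the operations that it actually executes.

We do not know whether an unrestricted algorithm can detect fibers of contrast $n^{-1/2+o(1)}$ in time $n^{4-c}$ for some $c>0$. Theorem 4.1 shows that it would have to branch on the data or be unstable in both senses of Definition 2.2.

## REFERENCES

[1] C. Anil, J. Lucas, and R. Grosse, *Sorting out Lipschitz function approximation*, in Proc. ICML, 2019.

[2] E. Arias-Castro, E. J. Candès, and M. A. Davenport, *On the fundamental limits of adaptive sensing*, IEEE Trans. Inform. Theory, 59 (2013), pp. 472–481.

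[3] E. Arias-Castro, D. L. Donoho, and X. Huo, *Near-optimal detection of geometric objects by fast multiscale methods*, IEEE Trans. Inform. Theory, 51 (2005), pp. 2402–2425.

[4] Q. Berthet and P. Rigollet, *Complexity theoretic lower bounds for sparse principal component detection*, in Proc. COLT, 2013.

[5] M. L. Brady, *A fast discrete approximation algorithm for the Radon transform*, SIAM J. Comput., 27 (1998), pp. 107–119.

[6] A. Brandt and J. Dym, *Fast calculation of multiple line integrals*, SIAM J. Sci. Comput., 20 (1999), pp. 1417–1429.

[7] S. Bubeck and M. Sellke, *A universal law of robustness via isoperimetry*, in Proc. NeurIPS, 2021.

[8] S. W. Drury, *$L^p$ estimates for the X-ray transform*, Illinois J. Math., 27 (1983), pp. 125–129.

[9] D. Gamarnik, A. Jagannath, and A. S. Wein, *Hardness of random optimization problems for Boolean circuits, low-degree polynomials, and Langevin dynamics*, SIAM J. Comput., 53 (2024), pp. 1–46.

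[10] I. Horev, B. Nadler, E. Arias-Castro, M. Galun, and R. Basri, *Detection of long edges on a computational budget: A sublinear approach*, SIAM J. Imaging Sci., 8 (2015), pp. 458–483.

[11] F. Y. Kuo, I. H. Sloan, G. W. Wasilkowski, and H. Woźniakowski, *On decompositions of multivariate functions*, Math. Comp., 79 (2010), pp. 953–966.

[12] J. G. Marichal-Hernández, Ó. Gómez-Cárdenes, F. Rosa, D. H. Kim, and J. M. Rodríguez-Ramos, *Three-dimensional multiscale discrete Radon and John transforms*, Opt. Eng., 59 (2020), 093104.

[13] J. Morgenstern, *Note on a lower bound of the linear complexity of the fast Fourier transform*, J. ACM, 20 (1973), pp. 305–306.

[14] N. Ofir, M. Galun, S. Alpert, A. Brandt, B. Nadler, and R. Basri, *On detection of faint edges in noisy images*, IEEE Trans. Pattern Anal. Mach. Intell., 42 (2020), pp. 894–908.

[15] A. A. Razborov, *Lower bounds on the monotone complexity of some Boolean functions*, Soviet Math. Dokl., 31 (1985), pp. 354–357.

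[16] B. Rossman, *The monotone complexity of $k$-clique on random graphs*, SIAM J. Comput., 43 (2014), pp. 256–279.

[17] G. Vardi, D. Reichman, T. Pitassi, and O. Shamir, *Size and depth separation in approximating benign functions with neural networks*, in Proc. COLT, 2021.

[18] *Average-case hardness of planted $k$-XOR and $k$-SUM in AC$^0$ with applications to fine-grained cryptography*, preprint, arXiv:2612.39335, 2026.

[19] Y.-Q. Wang, A. Trouvé, Y. Amit, and B. Nadler, *Detecting curved edges in noisy images in sublinear time*, J. Math. Imaging Vision, 59 (2017), pp. 373–393.

[20] B. Zhang, T. Cai, Z. Lu, D. He, and L. Wang, *Towards certifying $\ell_\infty$ robustness using neural networks with $\ell_\infty$-dist neurons*, in Proc. ICML, 2021.
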